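# Minimax Augmentation Budgets for Composite Treatments via Flat Progressive Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Progressive distribution alignment (PACE) removes confounding from data on $K$ simultaneous treatments by copying rows, redrawing one treatment in the copies, and appending them. Every step multiplies the size of the dataset. We ask how much growth is necessary. Let $D$ be the KL divergence between the observational and interventional laws, and let $S$ be the number of covariate strata. For discrete treatments with marginal probabilities bounded below, and $D$ above a constant, the worst-case growth needed to reach a fixed total variation error is
$$\exp\Theta\big(K\min\{1,\ D/\log(2+K/S)\}\big).$$
With few strata, bounded confounding therefore costs $\exp\Theta(K/\log K)$. The lower bound allows any order, any number of passes and any augmentation densities. The upper bound is attained by PACE itself, on every DAG, once almost all treatments receive the same small budget, including the unconfounded ones. Exact alignment separates PACE from the best schedule. When the density ratio varies by at most a factor $\Gamma$, PACE may need growth $\exp\Omega(K)$, whereas a schedule that revisits treatments needs only $\Gamma^{O(K/\log(K/S))}$. We determine the constant in this exponent to within a factor $1.45$ for balanced binary treatments, and to within a factor tending to one for rare treatments.

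## 1 Introduction

Mondal, Majumder and Chaoji [14] estimate the effects of a composite treatment by enlarging an observational dataset until it resembles a randomized factorial experiment. Their algorithm, PACE, visits the treatments in reverse topological order of a known DAG. At each visit it copies randomly chosen rows and redraws the current treatment. A new row differs from its source in at most one treatment, so that a single-cause estimator can be used to label it.

Rows are never removed, and later steps copy the rows added by earlier ones. The growth factors of the steps therefore multiply. The budget rule of [14] gives each step enough rows to remove the confounding of its own treatment, and the resulting product can be exponential in $K$.

We study the **augmentation budget** problem: *what is the smallest growth factor with which any procedure of this kind can align the data?* In the worst case, even a bounded amount of confounding forces nearly exponential growth. On the other hand, de-confounding each treatment in turn is not optimal. A sequence of steps can succeed as a whole although almost every step fails at its own task.

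### 1.1 Related Work and Existing Gaps

**Augmentation methods.** Single-cause perturbation [16] introduced the labelling of perturbed rows by single-cause estimators. PACE [14] chains such perturbations and gives a sufficient budget for each step. Neither work gives a lower bound on the total budget.

**Transport in product spaces.** Marton's coupling [13] turns a law at divergence $D$ from a product law into that product law by changing at most $\sqrt{KD/2}$ coordinates on average. Beigi, Etesami, Mahmoody and Najafi [3] develop algorithmic versions of such sequential transports. There, each sample chooses which of its coordinates to change. In progressive alignment a whole batch shares one coordinate, and the budget pays for every opportunity to edit, whether used or not.

**Influences and coalitions.** The scale $K/\log K$ is familiar from the tribes function [4] and the Kahn–Kalai–Linial (KKL) theorem [12]. Small influential coalitions were recently shown to exist in continuous product spaces as well [5, 9]. Tampering with a random subset of coordinates is studied in [2]. These results bias *one function* of the sample. Alignment must correct the probabilities of all events with a single schedule.

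To our knowledge, no earlier work determines the cost of this kind of transport.

### 1.2 Our Approach and Contributions

We follow a single random row through the augmentation. It performs a Markov chain in which each step offers one edit with a known probability, so the budget problem becomes a control problem for that chain.

**Contributions.**

- We prove that PACE with a nearly *flat* budget reaches any fixed accuracy with growth $\exp O(KD/\log(K/S))$ (Theorem 3.2). Its order, densities and parent-only conditioning are unchanged.
- We prove a matching lower bound against all schedules, on DAGs of logarithmic in-degree (Theorem 4.1). Together these give the minimax budget (Corollary 4.2).
- We characterize when PACE aligns exactly (Proposition 3.1). We then construct exact schedules with a smaller worst-case order of growth and bound the optimal constant from both sides (Theorems 3.3 and 4.3).
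- We identify the source of the cost. If each copied row may choose its own treatment, Marton's coupling reduces the growth to $\exp O(\sqrt{KD})$ (Proposition 4.4).

## 2 Problem Setup

A row consists of covariates $X$ and treatments $T=(T_1,\dots,T_K)$, with observational law $p$. Let $q_j$ be the marginal law of $T_j$, and let $q=\prod_jq_j$. As in [14], the target is $p^*(x,t)=p(x)q(t)$. Logarithms are natural.

**Causal structure.** The treatments are numbered in a topological order of a DAG along which $p(t\mid x)$ factorizes. We abbreviate
$$p_j=p(\cdot\mid X,T_{\mathrm{pa}(j)})=p(\cdot\mid X,T_{<j}),\qquad b_j=\mathrm{TV}(p_j,q_j).$$
Both are functions of $(X,T_{<j})$. The DAG may be complete.

**Assumption 2.1 (Discrete treatments).** Each treatment takes finitely many values, and $p(t\mid x)>0$. Every value of every treatment has marginal probability at least $\eta\in(0,1/2]$.

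**Assumption 2.2 (Strata).** $X$ takes at most $S$ values. We put $N=K/S$.

No uniform lower bound on the propensities $p_j$ is assumed. Only the law $p(\cdot\mid x)$ matters, so covariate values with the same assignment law may be merged into one stratum.

We measure confounding by $\mathrm{KL}(p\,\|\,p^*)$. For exact alignment we use
$$\Gamma(p)=\max_{x,t,t'}\frac{p(t\mid x)/q(t)}{p(t'\mid x)/q(t')}.$$

**Definition 2.3 (Schedule).** A schedule is a finite sequence of steps $(k_i,\alpha_i,h_i)$ with $\alpha_i\in[0,1)$, chosen from knowledge of $p$. Step $i$ copies rows drawn uniformly from the current dataset. In each copy it redraws treatment $k_i$ from $h_i(\cdot\mid x,t)$. It then appends the copies, which form a fraction $\alpha_i$ of the enlarged dataset.

Treatments may be revisited, and $h_i$ may depend on the entire row. The *cost* of a schedule with $L$ steps is the logarithm of its growth factor:
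$$\log\frac{n_L}{n_0}=\sum_{i=1}^L\log\frac1{1-\alpha_i}.$$
We treat the fractions as real numbers. Rounding each batch up, and leaving copies unedited with the appropriate probability, realizes the same schedule with at most $e^{\mathrm{cost}}(n_0+L)$ rows.

**Alignment objective.** The *output law* is the law of a uniformly chosen row of the final dataset. For every $n_0$ it has the following description. Start from $(X,T)\sim p$. At step $i$, toss an independent coin with success probability $\alpha_i$, and on success redraw treatment $k_i$ from $h_i$. Define
$$\mathcal C_\varepsilon(p)=\inf\{\text{cost}:\ \mathrm{TV}(\text{output law},p^*)\le\varepsilon\}.$$
With correctly distributed labels and a loss in $[0,1]$, such a schedule makes the empirical risk of each fixed predictor estimate its interventional risk with bias at most $\varepsilon$.

**PACE as a schedule.** PACE processes $j=K,K-1,\dots,1$, once each. Given a fraction $\alpha_j>0$ for treatment $j$, it uses the density
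$$h_j\propto\big[q_j-(1-\alpha_j)p_j\big]_+. \tag{1}$$
A step with $\alpha_j=0$ is skipped.

## 3 Flat Progressive Alignment

### 3.1 Intuition of the Proposed Solution

We first determine what PACE must pay to remove all confounding.

**Proposition 3.1 (Exact PACE).** *The output law of PACE equals $p^*$ if and only if, for every $j$,*
$$\frac1{1-\alpha_j}\ \ge\ \max_{x,t}\frac{p(t_j\mid x,t_{\mathrm{pa}(j)})}{q_j(t_j)}.$$
*In particular, $\mathcal C_0(p)\le K\log\min\{1/\eta,\Gamma(p)\}$ (proof in Appendix B).*

Consider an example with binary treatments and no covariates. The roots are a fair *sign* bit and $\ell$ fair *address* bits. There are $2^\ell$ leaves. The leaf named by the address agrees with the sign with probability $3/4$, and all other leaves are fair.

All marginals are uniform and $\Gamma(p)=3$. Only one leaf is confounded in any given row. Nevertheless every leaf needs growth $3/2$ by Proposition 3.1, for a total of $(3/2)^{K-O(\log K)}$.

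There are two ways to avoid this cost. The first is to give *every* treatment the small fraction $\alpha=A/\ell$, for a large constant $A$. The confounded leaf then stays confounded. But the address changes with probability at least $1-e^{-A/2}$, and the row no longer records which leaf was biased. The useful edits are made on treatments that were never confounded.

The second is to leave the topological order. One step with fraction $1/3$, which sets the sign opposite to the addressed leaf, aligns the data exactly. Theorems 3.2 and 3.3 develop these two ideas for general laws.

### 3.2 Key Idea

The squared biases $b_j^2$ have expected sum at most $D/2$. A flat fraction $\alpha$ corrects every bias below $\alpha\eta$. Larger biases are rare for all but a few treatments, and those few can be given a full budget.

Each remaining error is attached to an event of probability $N^{-\Omega(1)}$. Independent noise of rate $\alpha$ makes such an event hard to recognize once $\alpha\log N$ is large. The edits made by PACE are not independent noise, since they depend on the row and are aimed at under-represented values. We show that the joint law of a row before and after PACE is within divergence $D/\eta$ of a hypercontractive law. This divergence bound does not deteriorate as $\alpha\to0$.

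### 3.3 Optimal Budget Allocation

**Theorem 3.2 (Flat Budgets).** *For every $\eta$ and $\varepsilon>0$ there is $A=A(\eta,\varepsilon)\ge1$ with the following property. Let $D\ge\max\{1,\mathrm{KL}(p\,\|\,p^*)\}$, and suppose $\log N\ge2AD$. Put*
$$\alpha=\frac{AD}{\log N},\qquad H=\Big\{j:\ p(b_j>\alpha\eta)>\frac1{\sqrt{KS}}\Big\},\qquad \alpha_j=\begin{cases}1-\eta,&j\in H,\\ \alpha,&j\notin H.\end{cases} \tag{2}$$
*Then PACE with these fractions has output law within total variation $\varepsilon$ of $p^*$, at cost $O_{\eta,\varepsilon}(KD/\log N)$ (proof in Appendix C).*

The rule uses the same conditional probabilities that PACE already needs. It applies to every DAG and every topological order.

### 3.4 Exact Alignment

By the example in Section 3.1, no choice of fractions gives PACE a worst-case cost of $o(K)$ at zero error. General schedules do achieve this. Define
$$\kappa(\eta)=\frac{(1-\eta)\log(1/\eta-1)}{1-2\eta},\qquad \kappa(1/2)=1.$$

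**Theorem 3.3 (Exact Alignment).** *As $N\to\infty$,*
$$\mathcal C_0(p)\le\big(\kappa(\eta)+o(1)\big)\frac{K\log\Gamma(p)}{\log N},$$
*where the $o(1)$ depends only on $\eta$ and $N$ (proof in Appendix D).*

The schedule repeatedly moves mass out of the most over-represented combinations and into the most under-represented ones. This is a flow problem whose cuts are weighted sums of influences. The KKL theorem finds an influential coordinate separately for each cut, but a schedule must fix its fractions for all cuts at once. Lemma D.1 provides the uniform statement that is needed.

## 4 Lower Bounds

### 4.1 Approximate Alignment

Let $\mathcal P(K,S,D,\eta)$ be the class of laws that satisfy Assumptions 2.1 and 2.2 and have $\mathrm{KL}(p\,\|\,p^*)\le D$.

**Theorem 4.1 (Necessary Budget).** *There are absolute constants $c,K_0>0$ such that, for $K\ge K_0$, $S\ge1$ and $D\ge100$, some $p\in\mathcal P(K,S,D,1/2)$ satisfies*
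$$\mathcal C_{1/2}(p)\ge cK\min\Big\{1,\frac D{\log(2+K/S)}\Big\}.$$
*Its treatments are binary and its DAG has in-degree $O(\log K)$ (proof in Appendix E).*

**Corollary 4.2 (Minimax Budget).** *Fix $\eta$ and $\varepsilon\in(0,1/2]$. Uniformly over $K\ge K_0$, $S\ge1$ and $D\ge100$,*
$$\sup_{p\in\mathcal P(K,S,D,\eta)}\mathcal C_\varepsilon(p)\ \asymp\ K\min\Big\{1,\frac D{\log(2+K/S)}\Big\},$$
*and one pass of PACE attains this order.*

*Proof.* The lower bound is Theorem 4.1. For the upper bound, use Theorem 3.2 if $\log N\ge2AD$. Otherwise the right side has order $K$, and Proposition 3.1 applies. □

For $S\le\sqrt K$, subexponential growth can thus be guaranteed exactly when $D=o(\log K)$. For $S\ge K$, bounded confounding already forces exponential growth, because the covariates can name the confounded treatments and are never edited.

### 4.2 Exact Alignment

**Theorem 4.3 (Necessary Constant).** *Fix $\eta$ and $\Gamma>1$. As $N\to\infty$, there are laws with Bernoulli$(\eta)$ treatment marginals and $\Gamma(p)\le\Gamma$ such that*
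$$\mathcal C_0(p)\ge\big(\log(1/\eta)-o(1)\big)\frac{K\log\Gamma}{\log N}$$
*(proof in Appendix F).*

The ratio $\kappa(\eta)/\log(1/\eta)$ of the two constants equals $1/\log2<1.45$ at $\eta=1/2$, and tends to one as $\eta\to0$. For balanced binary treatments without covariates, the optimal worst-case growth lies between
$$\Gamma^{(1-o(1))K/\log_2K}\qquad\text{and}\qquad\Gamma^{(1+o(1))K/\log K}.$$

### 4.3 The Source of the Cost

Both lower bounds use the fact that a batch edits a common treatment. Removing this restriction changes the answer.

**Proposition 4.4 (Row-Specific Edits).** *Suppose that each copy may choose which single treatment to redraw. If $D\ge\max\{1,\mathrm{KL}(p\,\|\,p^*)\}$ and $\varepsilon\in(0,1)$, then total variation error $\varepsilon$ is attainable at cost $O(\sqrt{KD}/\varepsilon)$, for every $S$ (proof in Appendix G).*

## 5 Conclusion

We determined the worst-case augmentation budget of progressive alignment up to constants in the exponent. For approximate alignment, the order and densities of PACE suffice for minimax optimality once the budget is spread almost evenly. For exact alignment, PACE can be exponentially more expensive than necessary, and schedules that revisit treatments attain the optimal order.

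**Limitations and future work.** Our results concern the law of covariates and treatments when the assignment law is known. They do not cover propensity estimation, imputation error, schedules adapted to the realized sample, or non-uniform selection of the rows to copy. The constants are large, so the results describe growth with $K$ and are not tuning rules for small $K$. The exact schedule solves flow problems on the whole treatment space, and we do not bound its number of steps. We also leave a gap between the constants in Theorems 3.3 and 4.3.

# APPENDIX

## A Notation and Elementary Facts

Let $D\ge\mathrm{KL}(p\,\|\,p^*)$. The chain rule and Pinsker's inequality give
$$\mathbb E_p\sum_jb_j^2\le D/2. \tag{3}$$
For any law $\nu$ on the values of $T_j$,
$$\mathrm{KL}(\nu\,\|\,q_j)\le\sum_a\frac{(\nu(a)-q_j(a))^2}{q_j(a)}\le\frac2\eta\,\mathrm{TV}(\nu,q_j)^2. \tag{4}$$

For a PACE step, put $\nu_j=(1-\alpha_j)p_j+\alpha_jh_j$ and $r_j=\mathrm{TV}(\nu_j,q_j)$. Like $p_j$ and $h_j$, these are functions of $(X,T_{<j})$.

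**Lemma A.1 (One Step).** *For $\alpha_j>0$ we have $p_j+h_j\ge q_j$ and $r_j\le b_j$. Moreover, $r_j=0$ if and only if $(1-\alpha_j)p_j\le q_j$. This condition holds when $\alpha_j=1-\eta$, and when $b_j\le\alpha_j\eta$.*

*Proof.* Let $\psi=q_j-(1-\alpha_j)p_j$. Since $\sum\psi=\alpha_j$ and $\psi\le q_j$, the normalizer $\sum\psi_+$ lies in $[\alpha_j,1]$. Hence $h_j\ge\psi_+\ge q_j-p_j$.

Also $\alpha_jh_j\le\psi_+$, so
$$(1-\alpha_j)p_j\le\nu_j\le\max\{q_j,(1-\alpha_j)p_j\}.$$
This gives $r_j\le\sum[(1-\alpha_j)p_j-q_j]_+\le b_j$, and it gives the equivalence. Finally, $\eta p_j\le q_j$ always holds, and $b_j\le\alpha_j\eta$ implies $p_j\le(1+\alpha_j)q_j$. □

Let $T'$ be the treatment vector at the end of PACE. When treatment $j$ is processed, the treatments $T_{<j}$ are still unedited. The law of $(X,T,T')$ is therefore
$$P(x,t,t')=p(x)\prod_jp_j(t_j)\Big[(1-\alpha_j)\mathbf 1\{t'_j=t_j\}+\alpha_jh_j(t'_j)\Big]. \tag{5}$$
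In particular, $T'_j$ has conditional law $\nu_j$ given $\mathcal F_{j-1}=\sigma(X,T_{<j},T'_{<j})$.

## B Proof of Proposition 3.1

By Lemma A.1, the stated condition says that $\nu_j=q_j$ everywhere, for every $j$. (This equivalence is immediate for skipped steps.) By (5), the condition is sufficient.

Conversely, suppose that the output law is $p^*$. Fix $j$ and a value $a$. For all $x$ and $t'_{<j}$,
$$\mathbb E_P\big[(\nu_j(a)-q_j(a))\,\mathbf 1\{X=x,\ T'_{<j}=t'_{<j}\}\big]=0.$$
Thus the steps $j-1,\dots,1$ send the signed measure $(\nu_j(a)-q_j(a))\,p(x,t_{<j})$ to zero.

Step $i$ acts as $(1-\alpha_i)I+\alpha_i\Pi_i$, where $\Pi_i$ redraws coordinate $i$. Since $h_i$ does not depend on the old value of that coordinate, $\Pi_i^2=\Pi_i$. The eigenvalues of the step therefore lie in $\{1,1-\alpha_i\}$, and the step is invertible. The signed measure must vanish, and positivity gives $\nu_j=q_j$.

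For the final claim, $p_j/q_j\le1/\eta$. Also, $p_j/q_j$ is a ratio of two averages of $p(\cdot\mid x)/q$, so it is at most $\Gamma(p)$. □

The sufficiency argument and the cost bound hold for any positive starting law, using the complete DAG. They do not require $q_j$ to be its marginals.

## C Derivation of Theorem 3.2

**Cost.** By (3), Markov's inequality and $\alpha\ge1/\log N$,
$$|H|\le\sqrt{KS}\,\frac D{2\alpha^2\eta^2}\le\frac{KD\log^2N}{2\eta^2\sqrt N}.$$
Since $\alpha\le1/2$, the cost is at most $2\alpha K+|H|\log(1/\eta)=O_{\eta,A}(KD/\log N)$.

By Lemma A.1 and the definition of $H$,
$$p(r_j\ne0)\le(KS)^{-1/2}\quad\text{for every }j. \tag{6}$$

### C.1 A Hypercontractive Reference Law

Each $\nu_j$ is positive, because $p_j+h_j\ge q_j$. Define
$$Q(x,t,t')=P(x,t,t')\prod_j\frac{q_j(t'_j)}{\nu_j(t'_j)}.$$
This is a probability law. Under $Q$, the conditional law of $(T_j,T'_j)$ given $\mathcal F_{j-1}$ depends only on $(X,T_{<j})$, and its second marginal is $q_j$. By (3), (4) and Lemma A.1,
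$$\mathrm{KL}(P\,\|\,Q)=\sum_j\mathbb E_p\,\mathrm{KL}(\nu_j\,\|\,q_j)\le D/\eta. \tag{7}$$

**Lemma C.1.** *Let $\delta=\eta^3\alpha/4$ and $s=(2+2\delta)/(1+2\delta)$. Under $Q(\cdot\mid X=x)$, all nonnegative functions $u,v$ satisfy*
$$\mathbb E[u(T)v(T')]\le\|u(T)\|_s\,\|v(T')\|_2.$$

The link between correlation and hypercontractivity goes back to [1]. The induction below is the two-function argument of [15, Chapter 9], applied to dependent pairs.

*Proof.* First consider one pair $(T_j,T'_j)$, conditionally on the past. Normalize $v$ so that $\mathbb E_{q_j}v^2=1$, and put $g(a)=\mathbb E[v(T'_j)\mid T_j=a]$.

We have $q_j/\nu_j\ge\eta$, and $(1-\alpha_j)y^2+\alpha_jz^2\ge\alpha_j(1-\alpha_j)(y-z)^2$ for all real $y,z$. Therefore
$$1-\mathbb Eg^2=\mathbb E\big(v(T'_j)-g(T_j)\big)^2\ge\eta\,\alpha_j(1-\alpha_j)\sum_{a,b}p_j(a)h_j(b)\big(v(a)-v(b)\big)^2.$$
With $\bar v=\mathbb E_{h_j}v$, the last sum equals $\sum_a(p_j(a)+h_j(a))(v(a)-\bar v)^2$. By Lemma A.1 it is at least $\mathrm{Var}_{q_j}v$. Both cases of (2) satisfy $\alpha_j(1-\alpha_j)\ge\alpha\eta$. Hence
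$$\mathbb Eg^2\le1-\eta^2\alpha\,\mathrm{Var}_{q_j}v.$$

Since $0\le g\le\max v\le\eta^{-1/2}$, we have $\mathrm{Var}(g^2)\le(4/\eta)\mathrm{Var}\,g\le(4/\eta)\mathrm{Var}_{q_j}v$. Using $y^\delta\le1+\delta(y-1)$ and $\mathbb Eg^2\le1$,
$$\mathbb Eg^{2+2\delta}\le\mathbb Eg^2+\delta\big(\mathbb Eg^4-\mathbb Eg^2\big)\le\mathbb Eg^2+\delta\,\mathrm{Var}(g^2)\le1.$$
Hölder's inequality proves the claim for one pair.

Now induct on the number of pairs. Given $(T_1,T'_1)$, the remaining pairs form a system of the same kind. The induction hypothesis bounds the conditional expectation of $uv$ by
$$\mathbb E[u^s\mid T_1,T'_1]^{1/s}\ \mathbb E[v^2\mid T_1,T'_1]^{1/2}.$$
The first factor depends only on $T_1$, because the later pair laws do not involve $T'_1$. The second depends only on $T'_1$, because $T'_{>1}$ has conditional law $\prod_{j>1}q_j$. Applying the inequality for one pair to these two factors completes the induction. □

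### C.2 The Bias Visible in the Output

Let $\mu$ be the output law, and let $\mathcal G_{j-1}=\sigma(X,T'_{<j})$. Let $e_j$ be the total variation distance between $q_j$ and the $P$-conditional law of $T'_j$ given $\mathcal G_{j-1}$. Put
$$v_j=e_j\,\mathbf 1\Big\{\sum_{i\le j}e_i^2\le2\Big\},\qquad V=\mathbb E_P\sum_jv_j^2.$$
Each $v_j$ is a function of $(X,T'_{<j})$, and $\sum_jv_j^2\le2$ everywhere.

**Lemma C.2.** *For every $\zeta>0$,*
$$\mathrm{TV}(\mu,p^*)\le V+\sqrt{V/\eta},\qquad V\le\zeta+5\,P\Big(\sum_jr_jv_j>\zeta\Big)^{1/2}.$$

The first inequality is a stopped form of Pinsker's inequality, in the spirit of [11].

*Proof.* Let $\tilde\mu$ follow the conditionals of $\mu$ while $\sum_{i\le j}e_i^2\le2$, and use $q_j$ afterwards. The two laws can be coupled to agree until this switch. Since $e_j\le1$, a switch implies $\sum_jv_j^2>1$, which has probability at most $V$. The chain rule and (4) give $\mathrm{KL}(\tilde\mu\,\|\,p^*)\le2V/\eta$. Pinsker's inequality now gives the first claim.

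For the second, let $B_j$ be the $\mathcal G_{j-1}$-measurable set of values on which the conditional law of $T'_j$ exceeds $q_j$. Put $\xi_j=\mathbf 1\{T'_j\in B_j\}-q_j(B_j)$. Then
$$\mathbb E_P[\xi_j\mid\mathcal G_{j-1}]=e_j,\qquad \mathbb E_P[\xi_j\mid\mathcal F_{j-1}]\le r_j.$$

Let $\Xi_k=\sum_{j\le k}v_j\xi_j$. By the first identity, $\Xi_k=\sum_{j\le k}v_j^2+M_k$, where $M$ is a mean-zero $\mathcal G$-martingale with $\mathbb EM_K^2\le1/2$. Hence $\mathbb E\,\Xi_K=V$. Doob's inequality gives $\|\max_k|M_k|\|_2\le\sqrt2$.

Let $\sigma$ be the largest $k\in\{0,\dots,K\}$ with $\sum_{j\le k}r_jv_j\le\zeta$. The event $\{j\le\sigma\}$ belongs to $\mathcal F_{j-1}$, so $\mathbb E\,\Xi_\sigma\le\mathbb E\sum_{j\le\sigma}r_jv_j\le\zeta$. Finally,
$$\Xi_K-\Xi_\sigma\le\big(2+2\max_k|M_k|\big)\mathbf 1\{\sigma<K\}.$$
Apply Cauchy–Schwarz and use $2+2\sqrt2<5$. □

### C.3 Completing the Proof

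Choose $\zeta>0$ with $6\zeta+\sqrt{6\zeta/\eta}\le\varepsilon$. By Lemma C.2, it suffices to show that $P(\sum_jr_jv_j>\zeta)\le\zeta^2$.

Define
$$\Omega=\Big\{(x,t):\ Q(T=t\mid X=x)\le SN^{1/4}p(x,t),\quad \sum_jr_j^2\le D/\zeta^2\Big\}.$$
The first condition fails with $p$-probability at most $\sum_{x,t}Q(t\mid x)/(SN^{1/4})\le N^{-1/4}$. By (3), the second fails with $p$-probability at most $\zeta^2/2$.

Put $u_j=r_j\mathbf 1_\Omega$. For every $x$, (6) gives
$$Q(u_j\ne0\mid X=x)\le SN^{1/4}(KS)^{-1/2}=N^{-1/4}.$$
Since $1/s-1/2\ge\delta/4$, Hölder's inequality yields $\|u_j\|_s\le N^{-\delta/16}\|u_j\|_2$ under $Q(\cdot\mid X=x)$. Lemma C.1 and Cauchy–Schwarz over $j$ then give
$$\mathbb E_Q\sum_ju_jv_j\le N^{-\delta/16}\,\frac{\sqrt{2D}}\zeta=\frac{\sqrt{2D}}\zeta\,e^{-\eta^3AD/64}.$$

Let $E=\{\sum_ju_jv_j>\zeta\}$. If $A$ is large in terms of $\eta$ and $\zeta$, Markov's inequality gives $Q(E)\le e^{-\eta^3AD/128}$ for all $D\ge1$. Data processing gives $\mathrm{KL}(P\,\|\,Q)\ge P(E)\log(1/Q(E))-\log2$. Together with (7), this yields $P(E)\le256/(\eta^4A)$.

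Since $N^{-1/4}\le e^{-A/2}$, we conclude that
$$P\Big(\sum_jr_jv_j>\zeta\Big)\le e^{-A/2}+\frac{\zeta^2}2+\frac{256}{\eta^4A}\le\zeta^2$$
for sufficiently large $A=A(\eta,\varepsilon)$. □

## D Derivation of Theorem 3.3

### D.1 A Uniform Cut Inequality

In this subsection, expectations and norms are taken under $q$. Write $E_Ig=\mathbb E[g\mid T_I]$, and
$$\mathcal E_j(g)=\|g-E_{[K]\setminus\{j\}}g\|_2^2,\qquad \mathcal E(g)=\sum_j\mathcal E_j(g).$$
In the orthogonal Hoeffding decomposition $g=\sum_Bg_B$, we have $\mathcal E_j(g)=\sum_{B\ni j}\|g_B\|_2^2$. Consequently
$$\|g-E_{I^c}g\|_2^2\le\sum_{j\in I}\mathcal E_j(g),\qquad \mathrm{Var}\,g\le\mathcal E(g). \tag{8}$$
If $g$ takes values in $\{0,1\}$, then
$$\mathbb E(g-E_Ig)_+=\tfrac12\|g-E_Ig\|_1=\|g-E_Ig\|_2^2. \tag{9}$$

We use the logarithmic Sobolev inequality of [6, Theorem A.1], in its standard tensorized form. For every real function $g$,
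$$\mathbb E\Big[g^2\log\frac{g^2}{\mathbb Eg^2}\Big]\le\lambda\,\mathcal E(g),\qquad \lambda=\frac{\log(1/\eta-1)}{1-2\eta}, \tag{10}$$
with $\lambda=2$ at $\eta=1/2$. For large $N$, put
$$\tau=\frac\lambda{\log\big(N/(4\log^8N)\big)}+\frac2{\log^2N}=\frac{\lambda+o(1)}{\log N}.$$

**Lemma D.1.** *For every function $f$ with values in $[0,1]$, there is a set $H_f$ of at most $N/\log^2N$ coordinates such that every $\{0,1\}$-valued $g$ satisfies*
$$\mathrm{Cov}(f,g)\le\tau\,\mathcal E(g)+\sum_{j\in H_f}\mathcal E_j(g).$$

The set $H_f$ does not depend on $g$. We choose it by an energy-increment argument, as in [10]. The bound on $W$ below is the martingale proof of Friedgut's junta theorem [8] given by Falik and Samorodnitsky [7]; see also Rossignol [17].

*Proof.* Put $\theta=\log^2N/N$ and $\theta'=\log^6N/N$. Let $H=H_f$ maximize $\|E_Hf\|_2^2-\theta|H|$. Comparison with the empty set gives $|H|\le1/\theta$.

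Given a nonconstant $g$, let $J=\{j:\mathcal E_j(g)>\theta'\}$ and $I=H\cup J$. The maximality of $H$ gives
$$\|E_If-E_Hf\|_2^2\le\theta|J|\le\mathcal E(g)/\log^4N.$$
Since $E_Hf$ and $E_{H^c}g$ are independent,
$$\mathrm{Cov}(f,g)=\langle E_Hf,\,g-E_{H^c}g\rangle+\mathrm{Cov}(E_If-E_Hf,\,g)+\langle f,\,g-E_Ig\rangle.$$
By (8) and (9), the first term is at most $\sum_{j\in H}\mathcal E_j(g)$. By Cauchy–Schwarz and (8), the second is at most $\mathcal E(g)/\log^2N$. By (9), the third is at most $W=\|g-E_Ig\|_2^2$.

To bound $W$, reveal $T_I$ and then the other coordinates one at a time. Let $d_j$, for $j\notin I$, be the resulting martingale differences of $g$. They consist of disjoint collections of Hoeffding components, so
$$\sum_j\|d_j\|_2^2=W,\qquad\sum_j\mathcal E(d_j)\le\mathcal E(g).$$
Each $d_j$ is a conditional expectation of $g-E_{[K]\setminus\{j\}}g$. Thus $\|d_j\|_1\le2\mathcal E_j(g)$ by (9), and $\sum_j\|d_j\|_1^2\le4\theta'\mathcal E(g)$.

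By Jensen's inequality, the left side of (10), applied to $d_j$, is at least $\|d_j\|_2^2\log(\|d_j\|_2^2/\|d_j\|_1^2)$. Summing over the nonzero $d_j$ and applying the log-sum inequality gives
$$\lambda\,\mathcal E(g)\ge W\log\frac W{4\theta'\mathcal E(g)}.$$
Either $W\le\mathcal E(g)/\log^2N$, or the logarithm is at least $\log(N/(4\log^8N))$. In both cases the three terms add up to at most the claimed bound. □

### D.2 One Round of the Schedule

Put
$$\Lambda=(1-\eta)K\Big(\tau+\frac2{\log^2N}\Big)=\big(\kappa(\eta)+o(1)\big)\frac K{\log N},$$
and fix $\Lambda'>\Lambda$. Below, $\Gamma(\mu)$ is always computed relative to the fixed law $q$.

**Lemma D.2.** *Let $\mu$ be a positive law with covariate marginal $p(x)$ and $\Gamma(\mu)>1$. Some schedule takes $\mu$ to a positive law $\mu'$ at cost strictly less than $\Lambda'(\log\Gamma(\mu)-\log\Gamma(\mu'))$.*

*Proof.* Let $\rho_x(t)=\mu(t\mid x)/q(t)$. Rows in strata where $\rho_x$ is constant are copied without change. In every other stratum, let $U_x^+$ and $U_x^-$ be the disjoint sets on which $\rho_x$ is largest and smallest.

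Let $H$ be the union of the sets that Lemma D.1 assigns to the indicators of all the $U_x^\pm$. Then $|H|\le2K/\log^2N$. Put $\tau_j=\tau+\mathbf 1\{j\in H\}$. If $t$ and $t'$ differ exactly in coordinate $j$, give the arc $(t,t')$ the capacity
$$c(t,t')=\tau_j\,q(t)\,q_j(t'_j).$$
These capacities are symmetric. The total capacity leaving a set $B$ is $\sum_j\tau_j\mathcal E_j(\mathbf 1_B)$.

Fix $x$ and $U\in\{U_x^+,U_x^-\}$. By Lemma D.1, the capacity leaving any $B\subseteq U$ is at least
$$\mathrm{Cov}(\mathbf 1_U,\mathbf 1_B)=(1-q(U))\,q(B).$$
Give each $t\in U$ the supply $(1-q(U))q(t)$, and treat the complement of $U$ as a sink. The max-flow min-cut theorem provides a flow within the capacities that uses only arcs with tails in $U$ and has exactly these net outflows.

Let $\phi^+$ be this flow for $U_x^+$. Let $\phi^-$ be the flow for $U_x^-$ with all arcs reversed. On each arc, set
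$$\phi_x=\max\big\{(\max\rho_x)\,\phi^+,\ (\min\rho_x)\,\phi^-\big\}.$$
Then $\phi_x(t,t')\le\rho_x(t)c(t,t')$. Both flows can be positive only on arcs from $U_x^+$ to $U_x^-$. Hence:

- the net outflow of $\phi_x$ at $t\in U_x^+$ is at least $(1-q(U_x^+))\,\mu(t\mid x)$;
- the net inflow of $\phi_x$ at $t\in U_x^-$ is at least $(1-q(U_x^-))\,\mu(t\mid x)$.

For small $z>0$, perform one step on each treatment $j$, with fraction $z(1-\eta)\tau_j$. In this step, change a copy of $(x,t)$ to its neighbour $(x,t')$ in coordinate $j$ with probability
$$\frac{\phi_x(t,t')}{(1-\eta)\tau_j\,\mu(t\mid x)},$$
and otherwise leave it unchanged. These probabilities sum to at most $(1-q_j(t_j))/(1-\eta)\le1$.

Together, the $K$ steps move conditional mass $z\phi_x+O(z^2)$ along each arc. For small $z$, the maximum of the new density ratio is still attained in $U_x^+$, and the minimum in $U_x^-$. The logarithm of their ratio falls by at least
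$$z\big(2-q(U_x^+)-q(U_x^-)\big)-O(z^2)\ge z-O(z^2).$$
The cost is at most $z\Lambda+O(z^2)$. The error terms may depend on $\mu$, which is fixed. A sufficiently small $z$ proves the lemma. □

### D.3 Reaching the Target

Let $\mathcal R$ be the set of laws $\mu$ that are reachable from $p$ at cost at most $\Lambda'(\log\Gamma(p)-\log\Gamma(\mu))$. It contains $p$. The density ratios of its members lie in $[1/\Gamma(p),\Gamma(p)]$. We can therefore choose $\mu_n\in\mathcal R$ converging to a positive law $\mu$ with $\Gamma(\mu)=\inf_{\mathcal R}\Gamma$.

Suppose that $\Gamma(\mu)>1$. Take the schedule that Lemma D.2 gives for $\mu$, and apply it to $\mu_n$. By continuity, for large $n$ the strict inequality of the lemma still holds, and the output has ratio below $\Gamma(\mu)$. This output belongs to $\mathcal R$, which is a contradiction.

Thus $\Gamma(\mu_n)\to1$. By Appendix B, one further pass takes $\mu_n$ exactly to $p^*$, at cost at most $K\log\Gamma(\mu_n)\to0$. Hence $\mathcal C_0(p)\le\Lambda'\log\Gamma(p)$. Let $\Lambda'\downarrow\Lambda$. □

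## E Derivation of Theorem 4.1

The construction is a version of tribes [4] in which Hamming balls replace single points.

Take $K_0=e^{20}$. If $K/S<e^{20}$, decrease $S$ to $\lfloor Ke^{-20}\rfloor$, so that $e^{20}\le N\le2e^{20}$. We may therefore assume $N\ge e^{20}$. Put
$$d=\min\{D/5,\log N\}\ge20,\qquad m=\Big\lfloor\frac N{16\log N}\Big\rfloor.$$
It suffices to prove a lower bound of $Kd/(256\log N)$.

**Blocks.** Call a block of $4k$ bits *active* if it is within Hamming distance $k$ of a constant string. Under fair bits this has probability
$$\pi_k=2^{1-4k}\sum_{i\le k}\binom{4k}i.$$
We have $\pi_1=5/8$ and $\pi_{k+1}\ge\pi_k/16$. Hoeffding's inequality gives $\pi_k\le2e^{-k/2}$.

Choose the largest $k$ with $m\pi_k\ge3e^{-d}$, and write $\pi=\pi_k$. Then
$$3e^{-d}\le m\pi<48e^{-d}.$$
Also $2e^{-k/2}\ge3e^{-d}/m\ge2N^{-2}$, so $4k\le16\log N$. The $K$ treatments therefore contain $S$ groups of $m$ blocks each, with all blocks disjoint.

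**The law.** Let $X$ be uniform on the $S$ groups. Independently, each block in group $X$ is uniform on its active configurations with probability $3/m$, and is fair otherwise. All remaining bits are fair.

This law is positive. It is invariant under complementing all bits, so its treatment marginals are fair. Given $X$, the blocks are independent, so the DAG needs edges only within blocks.

In group $X$, the density ratio of a block is at most $1+3/(m\pi)$ on active configurations, and less than one elsewhere. Hence
$$\mathrm{KL}(p\,\|\,p^*)\le(3+m\pi)\log\Big(1+\frac3{m\pi}\Big)\le4\log(1+e^d)\le5d\le D.$$

**The number of edits.** Let $\mathcal A$ be the event that some block in group $X$ is active. Then $p(\mathcal A)\ge1-e^{-3}>7/8$.

Put $\ell=\lfloor d/2\rfloor$. Let $\mathcal A^+$ be the event that some block in group $X$ is within distance $k+\ell$ of a constant string. Since $\binom{4k}{i+1}\le3\binom{4k}i$ for $i\ge k$, each unit increase in the radius multiplies the volume of a ball by at most four. Thus
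$$p^*(\mathcal A^+)\le4^\ell m\pi\le48(2/e)^d<1/8.$$

Consider any schedule with error at most $1/2$. Its output lies in $\mathcal A^+$ with probability at most $5/8$. So, with probability at least $1/4$, the chain starts in $\mathcal A$ and ends outside $\mathcal A^+$.

When the chain starts in $\mathcal A$, mark one initially active block of group $X$ uniformly at random. On the event just described, the marked block receives at least $\ell+1>d/2$ edits. Its expected number of edits is therefore at least $d/8$.

By symmetry, any fixed block is marked with probability at most $1/(Sm)$. The coins are independent of the initial row and of the mark. The same expectation is therefore at most $\sum_i\alpha_i/(Sm)$. It follows that
$$\text{cost}\ge\sum_i\alpha_i\ge\frac{Smd}8\ge\frac{Kd}{256\log N}.\qquad\square$$

## F Derivation of Theorem 4.3

Let $q=\mathrm{Bernoulli}(\eta)^{\otimes K}$, and put
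$$w=1+\Big\lceil\frac{\log(N\log N)}{\log(1/\eta)}\Big\rceil,\qquad m=\lfloor N/w\rfloor.$$
Form $S$ groups of $m$ blocks of size $w$, with all blocks disjoint. Let $X$ be uniform on the groups. Let $f_x(t)$ indicate that some block in group $x$ consists entirely of ones. Define
$$\beta_{xj}=\mathbb E_q[f_x\mid T_j=1]-\mathbb E_q[f_x\mid T_j=0],\qquad F_x=f_x-\mathbb E_qf_x-\sum_j\beta_{xj}(t_j-\eta).$$
Under $q$, the function $F_x$ is orthogonal to the constants and to every $t_j$.

We have $0\le\beta_{xj}\le\eta^{w-1}$ in group $x$, and $\beta_{xj}=0$ elsewhere. Also $\mathbb E_qf_x\le m\eta^w$. Hence
$$|F_x-f_x|\le2N\eta^{w-1}\le2/\log N.$$

Fix $\gamma\in(1,\Gamma)$, and set $p(t\mid x)=q(t)\big(1+(\gamma-1)F_x(t)\big)$. For large $N$, this is a positive law with Bernoulli$(\eta)$ marginals and $\Gamma(p)=\gamma+o(1)\le\Gamma$.

For a block in group $x$, consider the event that $X=x$ and the block consists entirely of ones. Its probability under $p$ is at least $\gamma-o(1)$ times its probability under $p^*$. Steps outside the block preserve this probability. A step inside the block with fraction $\alpha_i$ retains at least a proportion $1-\alpha_i$ of it.

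Exact alignment must therefore spend at least $\log\gamma-o(1)$ on each of the $Sm$ disjoint blocks. Since $Sm=(1-o(1))K\log(1/\eta)/\log N$, the theorem follows by letting $\gamma\uparrow\Gamma$ sufficiently slowly. □

## G Proof of Proposition 4.4

We use Marton's coupling [13]. Generate pairs $(T_j,T_j^*)$ in topological order, each from a maximal coupling of $p_j$ and $q_j$. Then $(X,T^*)\sim p^*$. By (3), the Hamming distance $\Delta$ between $T$ and $T^*$ satisfies
$$\mathbb E\Delta=\sum_j\mathbb Eb_j\le\sqrt{KD/2}.$$

Run $L=\lceil8\sqrt{KD}/\varepsilon\rceil$ steps, each with fraction $1/2$. At each successful coin, correct the first coordinate that differs from $T^*$, if there is one. By the inequalities of Markov and Chebyshev, the chain fails to reach $T^*$ with probability at most
$$\Pr(\Delta>L/4)+\Pr\big(\mathrm{Bin}(L,\tfrac12)<L/4\big)\le\frac{4\sqrt{KD/2}+4}L\le\varepsilon.$$

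Finally, replace each move by its conditional law given the current row. Each coin is independent of the current row and of $T^*$, so the law after each step is unchanged. The resulting steps depend only on the current row and alter at most one treatment. Their cost is $L\log2$. □
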